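\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sgn}{sgn}

\title{One saturation point, exponentially many bridges:\\ examples of prior-saturation with several inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the planar minimal time problems studied by Bayen and Cots, optimal trajectories anticipate the saturation of the singular control by leaving the singular locus along one bang arc, the bridge. We examine how much of this picture survives with $m$ inputs, in a class of quadratic models of dimension $m+1$. The singular locus is a line with a single saturation point, only one component of the singular control saturates, and the strict Legendre--Clebsch condition holds. When the controlled fields commute up to a change of time, we exhibit an open set of models whose unique optimal control has $2^{m-2}+1$ bridges and $2^{m-1}+1$ switching times, and we prove that no commuting model has more than $2^{O(m^2)}$ switching times. With three inputs, an arbitrarily small Lie bracket can make every optimal control chatter at the prior-saturation point, although the singular arc is of order one and satisfies the Goh condition.
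\end{abstract}

\section{Introduction}
We are interested in minimal time problems for control-affine systems with $m$ bounded inputs in dimension $m+1$,
\begin{equation}\label{sys}
\dot x(t)=f(x(t))+\sum_{i=1}^m u_i(t)\,g_i(x(t)),\qquad |u_i(t)|\le 1 .
\end{equation}
A singular arc can only be followed while its control is admissible, that is, up to a \emph{saturation point}. Several single-input syntheses show that optimal trajectories leave it earlier, at a \emph{prior-saturation point}, along a bang arc called a \emph{bridge} (see, \emph{e.g.}, \cite{SJ,BMM,BCRV}). Bayen and Cots \cite{BC} gave general conditions for this to happen in the plane. They also characterized the prior-saturation point by a finite shooting system and proved, under an invertibility assumption, that the bridge is tangent to the switching curve issued from that point. They proposed to extend this study to other settings and to higher dimensions.

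Systems of the form \eqref{sys} are a natural place to try, because the singular locus can again be a curve carrying a singular feedback, so that the planar hypotheses keep their meaning. We work with the quadratic models of Section~\ref{sec-model}. In these models $f,g_1,\dots,g_m$ are everywhere independent, the singular locus is a line, and the Goh and strict Legendre--Clebsch conditions hold. The first component of the singular control crosses its bound once, transversally, and all the others are constant and strictly admissible. For $m=1$, the optimal control has one bridge and one switching time. For larger $m$ we prove three results.
\begin{itemize}
\item There is an open set of models, with controlled fields commuting up to a change of time, in which the single saturation point produces exactly $2^{m-2}+1$ bridges and $2^{m-1}+1$ switching times (Theorem~\ref{thm-lower}, $m\ge2$).
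\item In every commuting model there are fewer than $3^{2m^2+5m+1}$ switching times, whatever the coefficients (Theorem~\ref{thm-upper}).
\item Commutativity cannot be dropped from this bound. For $m=3$, an arbitrarily small perturbation of a model with one switching time makes every optimal control switch infinitely often just after the prior-saturation point (Theorem~\ref{thm-chatter}). The perturbation changes neither the singular locus, nor the singular control, nor the Legendre--Clebsch matrix.
\end{itemize}
A shooting function with one unknown per switching time may thus need exponentially many unknowns, or may not exist. The last result also shows that a principle used in the proof of \cite[Proposition~3.1]{BC}, namely that the strict Legendre--Clebsch condition excludes chattering, does not extend to three inputs.

Richer configurations of saturation points and bridges were obtained with one input by Bonnard and Rouot \cite{BR}, by letting the Legendre--Clebsch condition degenerate. With several inputs, the number of arcs is bounded locally in \cite{Sig} for non-degenerate driftless systems with two inputs in dimension three, and generic accumulations of switchings are studied in \cite{BCS} for controls in a ball. Chattering at a junction is classically attached to singular arcs of order at least two, with one input \cite{MP,ZB} or more \cite{ZTC}; see also Milyutin \cite{Mil} for extremals with very large sets of discontinuities. We have not found earlier bounds on the number of switchings that one saturation point can cause.

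Two ideas are borrowed. Multiplying the length of a path by adding one variable at a much smaller scale goes back to Klee and Minty \cite{KM}, and was used for parametric quadratic programs by Mairal and Yu \cite{MY}. In those problems a set of active constraints is never visited twice, so that an upper bound is immediate, whereas here active sets do recur (Remark~\ref{rem-m4}). The oscillating variation of Section~\ref{sec-chatter} is the one behind the Goh condition \cite{Goh}, \cite[Chapter~20]{AS}.

Section~\ref{sec-model} introduces the models and checks that, in the commuting ones, the singular locus is still left before saturation. The lower bound is proved in Section~\ref{sec-lower} and the upper bound in Section~\ref{sec-upper}. Section~\ref{sec-chatter} contains the chattering example.

\section{Saturation with several inputs}\label{sec-model}
We fix here the class of problems and derive the equations satisfied by the switching functions. The canonical basis of $\R^m$ is $(e_i)$, and $C^{1,1}$ is the class of functions with Lipschitz derivative. We set $\sgn 0=0$, $\Sign(a):=\{\sgn a\}$ for $a\neq0$, and $\Sign(0):=[-1,1]$.

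\subsection{The models and their singular locus}
Write $x=(s,y)\in(-1,+\infty)\times\R^m$. Let $B$ be a symmetric positive definite matrix, let $\psi:\R\to\R^m$ be affine, and set
\begin{equation}\label{fields}
\rho(y):=1+\tfrac12\,y\cdot By,\qquad f:=\frac1\rho\,\big(1,-\psi(s)\big),\qquad g_i:=\frac1\rho\,\big(0,X_i(y)\big).
\end{equation}
We use two frames $(X_i)$. In the \emph{commutative case}, $X_i=e_i$ for all $i$. In the \emph{Heisenberg case}, $m=3$ and
\begin{equation}\label{heis}
X_1=e_1,\qquad X_2=e_2,\qquad X_3=e_3+\kappa y_2e_1,\qquad \kappa>0 .
\end{equation}
The following assumption is in force everywhere except in Theorem~\ref{thm-upper}.

\begin{assumption}\label{hyp}
One has $\psi(s)=(s,\psi_2,\dots,\psi_m)$ with constants $\psi_k\in(-1,1)$. The initial point is the origin and the target is $\mathcal T:=\{s=2\}$.
\end{assumption}

In both cases $f,g_1,\dots,g_m$ are everywhere independent, and the $g_i$ span the tangent spaces to the hyperplanes $\{s=\mathrm{const}\}$. The $s$-component of $[f,g_i]$ is $\rho^{-3}X_i\cdot By$. Hence the \emph{singular locus}, where all the brackets $[f,g_i]$ belong to the span of the $g_j$, is the line
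\[
\Delta_{SA}=\{y=0\}.
\]
The control keeping a trajectory on it is $\psi(s)$. It is admissible up to the unique saturation point $x^*=(1,0)$. Along $\Delta_{SA}$ the singular covector is $ds$, and
\[
ds\big([g_i,g_j]\big)=0,\qquad ds\big([g_k,[g_i,g_j]]\big)=0,\qquad ds\big([g_j,[f,g_i]]\big)=B_{ij}.
\]
So the Goh condition and the strict Legendre--Clebsch condition hold.

\begin{remark}
These properties and the reachability of $\mathcal T$ correspond to items (i)--(iii) and (v) of \cite[Assumption~3.1]{BC}. Item (iv) serves there to exclude an exit from $x^*$ with $u=-1$. It is not imposed here, and the transversality condition takes over its role.
\end{remark}

\subsection{Pontryagin's Principle and prior-saturation}
Since $\dot s=1/\rho>0$, we take $s$ as the new time and denote $d/ds$ by a prime. The time needed to reach $\mathcal T$ is $2+\mathcal J(u)$, where
\begin{equation}\label{OCP}
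\mathcal J(u):=\frac12\int_0^2y\cdot By\,ds,\qquad y'=\sum_{i=1}^m u_iX_i(y)-\psi(s),\qquad y(0)=0 .
\end{equation}
An optimal control exists by Filippov's Theorem. The end point $y(2)$ being free, Pontryagin's Principle applies in normal form (see \cite{AS} for both results). There is a Lipschitz function $p$ such that, almost everywhere,
\begin{equation}\label{PMP}
p'=By-\sum_i u_i\,DX_i(y)^{\top}p,\qquad p(2)=0,\qquad u_i\in\Sign(\phi_i),
\end{equation}
where $\phi_i:=p\cdot X_i(y)$ is the $i$-th \emph{switching function}.

\begin{definition}
A \emph{switching time} is a point of $(0,2)$ having no neighborhood on which $u$ is a.e.\ equal to a continuous function. A \emph{bridge} of the $i$-th input is a connected component of $\{\phi_i\ne0\}$. We set
\[
s_e:=\max\{s\in[0,2]\;;\;y=0\text{ on }[0,s]\},
\]
and we call $x_e:=(s_e,0)$ a \emph{prior-saturation point} if $0<s_e<1$.
\end{definition}

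In the commutative case $\mathcal J$ is strictly convex, so the optimal control is unique. One has $\phi=p$ and $\phi'=By$. Thus $\phi\in C^{1,1}$ and
\begin{equation}\label{phi}
\phi''=B(u-\psi),\qquad u_i\in\Sign(\phi_i)\quad\text{a.e.},
\end{equation}
with $\phi'(0)=\phi(2)=0$. For $m=1$ the solution is $\phi=B\chi_1$, where
\begin{equation}\label{chi1}
\chi_1(s):=\tfrac16\max\big(s-\tfrac12,0\big)^2\,(2-s).
\end{equation}
The control is singular until $s_e=1/2$ and then equal to $1$, with $\chi_1''=1-s$.

For $\sigma\in\{-1,0,1\}^m$, define $u^\sigma(s)\in\R^m$ by
\[
u_i^\sigma=\sigma_i\ \text{ if }\sigma_i\neq0,\qquad \big(B(u^\sigma-\psi)\big)_i=0\ \text{ if }\sigma_i=0 .
\]
The principal submatrices of $B$ are invertible, so $u^\sigma$ is well defined and affine in $s$. Given a solution of \eqref{phi}, call $s$ \emph{regular} if \eqref{phi} holds at $s$ and if, for each $i$, $\phi_i(s)=0$ implies $\phi_i'(s)=\phi_i''(s)=0$. Almost every $s$ is regular, because the derivative of a Lipschitz function vanishes a.e.\ on its zero set. At a regular time,
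\begin{equation}\label{type}
u(s)=u^{\sigma(s)}(s),\qquad\text{where }\ \sigma(s):=(\sgn\phi_i(s))_{1\le i\le m}.
\end{equation}

We first observe that coupling the inputs never delays the exit from $\Delta_{SA}$.

\begin{proposition}
In the commutative case, $s_e\le1/2$ for all $m$ and $B$.
\end{proposition}
\begin{proof}
Suppose that $s_e>0$. On $(0,s_e)$ we have $u=\psi$. Hence $s_e\le1$, all the $|u_i|$ are less than $1$ there, and $\phi=0$ on $[0,s_e]$. The function $Y:=(B^{-1}\phi)_1$ satisfies $Y(s_e)=Y'(s_e)=Y(2)=0$ and $Y''=u_1-s\le1-s$. With $L:=2-s_e$, we get
\[
0=\int_{s_e}^2(2-s)\,Y''(s)\,ds\le \frac{L^3}3-\frac{L^2}2,
\]
that is, $L\ge3/2$.
\end{proof}

\section{Exponentially many bridges}\label{sec-lower}
This section deals with the commutative case. We choose $B$ so that each input strongly affects the following ones and hardly affects the preceding ones. The switching function of a bridge is convex near its two ends. We arrange that on these two end pieces, and only there, the next input cannot remain singular. It then needs a bridge over each of them, and the number of bridges doubles.

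\subsection{A scalar problem}
Given $r\in L^\infty(0,2)$, consider the problem of finding $\chi\in C^{1,1}([0,2])$ and a control $v$ with
\begin{equation}\label{scalar}
\chi''=v-r,\qquad v\in\Sign(\chi)\quad\text{a.e.},\qquad \chi'(0)=\chi(2)=0 .
\end{equation}
The datum $r$ acts as the singular control, since $v=r$ a.e.\ on $\{\chi=0\}$. Bridges will be produced by the classical double tangent construction.

\begin{lemma}\label{lem-bump}
Let $a'<a<b<b'$, and let $d\in L^\infty(a',b')$ be negative a.e.\ on $(a,b)$ and positive a.e.\ elsewhere. Suppose that $\int_{a'}^ad$ and $\int_b^{b'}d$ are both at least $\mu:=-\int_a^bd$. Then there are $\alpha\in(a',a)$, $\beta\in(b,b')$ and $\chi\in C^{1,1}(\R)$ such that $\chi>0$ and $\chi''=d$ on $(\alpha,\beta)$, and $\chi=0$ elsewhere.
\end{lemma}
\begin{proof}
For $\theta\in[0,\mu]$, define $\alpha\in[a',a]$ and $\beta\in[b,b']$ by $\int_\alpha^ad=\theta$ and $\int_b^\beta d=\mu-\theta$. On $[\alpha,\beta]$, the function $P(s):=\int_\alpha^sd$ increases from $0$ to $\theta$, decreases to $\theta-\mu$, and increases to $0$. Its integral over $[\alpha,\beta]$ is continuous in $\theta$, negative for $\theta=0$ and positive for $\theta=\mu$. Choose $\theta\in(0,\mu)$ for which it vanishes, and set $\chi(s):=\int_\alpha^sP$ on $[\alpha,\beta]$.
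\end{proof}

\begin{definition}\label{def-nd}
Let $r$ be piecewise continuous. A solution $\chi\ge0$ of \eqref{scalar} is \emph{non-degenerate} if:
\begin{itemize}
\item[\rm(i)] $\{\chi>0\}$ is a finite union of open intervals whose closures are disjoint and do not contain $0$ (their end points other than $2$ are called \emph{junctions});
\item[\rm(ii)] $r$ is continuous at each junction, and $\chi'(2)<0$ if $2$ is an end point;
\item[\rm(iii)] for some $\gamma>0$, one has $|r|\le1-\gamma$ a.e.\ on a neighborhood in $[0,2]$ of the closure $K$ of $\{\chi=0\}\setminus\{2\}$.
\end{itemize}
\end{definition}
For instance, $\chi_1$ is a non-degenerate solution for $r(s)=s$.

We need a notion of convergence that lets discontinuities move. For $w$ piecewise continuous, write $w^n\rightsquigarrow w$ if, for every $s_0\in[0,2]$ and $\eps>0$, there is a neighborhood of $s_0$ on which, for all large $n$, $w^n$ is a.e.\ within $\eps$ of the set of one-sided limits of $w$ at $s_0$. By compactness, $w^n$ is then eventually bounded in $L^\infty$, and it converges to $w$ in $L^\infty$ away from the jumps of $w$. In particular it converges in $L^1$.

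\begin{lemma}\label{lem-stab}
Let $\chi$ be a non-degenerate solution for the datum $r$. Let $(\chi^n,v^n)$ be solutions for data $r^n\rightsquigarrow r$. Then, for $n$ large:
\begin{itemize}
\item[\rm(a)] $\chi^n\ge0$, and $\{\chi^n>0\}$ consists of as many intervals as $\{\chi>0\}$. Their end points converge to those of $\{\chi>0\}$, and the end point $2$, if present, does not move;
\item[\rm(b)] $|v^n|\le1-\gamma/2$ a.e.\ on $\{\chi^n=0\}$.
\end{itemize}
Moreover, $(\chi^n)''\rightsquigarrow\chi''$.
\end{lemma}
\begin{proof}
Set $w:=\chi^n-\chi$. Since $(v^n-v)w\ge0$ and $w'(0)=w(2)=0$, an integration by parts gives
\[
\|w'\|_{L^2}^2\le\int_0^2(r^n-r)\,w\le\sqrt2\,\|r^n-r\|_{L^1}\|w'\|_{L^2}.
\]
The second derivatives being bounded, it follows that $\chi^n\to\chi$ in $C^1$.

The set $K$ is a finite union of closed intervals of positive length. Enlarge them slightly into disjoint closed intervals of $[0,2]$ whose union $V$ is a neighborhood of $K$, with $2\notin V$ if $2\notin K$. By (iii) and compactness, we can do so in such a way that $|r^n|\le1-\gamma/2$ a.e.\ on $V$ for $n$ large. By (ii) and the $C^1$ convergence, $\chi^n>0$ on the closure of $[0,2]\setminus V$, except at $s=2$. This proves (b).

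Let $J$ be a component of $V$. On $J\cap\{\chi^n\ne0\}$ we have $|\chi^n|''\ge\gamma/2$. Suppose that $\chi^n(s_0)\neq0$ with $s_0\in J$, and move from $s_0$ in a direction in which the derivative of $|\chi^n|$ at $s_0$ is non-negative. Then
\begin{equation}\label{growth}
|\chi^n(s)|>\tfrac\gamma4\,(s-s_0)^2\quad\text{up to the end of }J .
\end{equation}
Hence $s_0$ cannot lie between two zeros, and the zeros of $\chi^n$ in $J$ form an interval. Since $\chi^n\to0$ uniformly on $J\cap K$, \eqref{growth} shows that this interval eventually contains any given compact subset of the interior of $J\cap K$. Since $\chi>0$ on $J\setminus K$, its end points converge to those of $J\cap K$. It contains $2$ if $2\in J$. It contains $0$ if $0\in J$, by \eqref{growth} and $(\chi^n)'(0)=0$. On each remaining part of $J$, $\chi^n$ has no zero and is positive at the end of $J$, so it is positive. This proves (a).

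Finally, $(\chi^n)''$ equals $1-r^n$ a.e.\ on $\{\chi^n>0\}$ and $0$ a.e.\ elsewhere. Near a point $s_0$ that is not a junction, only one of these cases occurs for $n$ large, the same as for $\chi$. At a junction $s_0$, the function $r$ is continuous and the one-sided limits of $\chi''$ are $0$ and $1-r(s_0)$. In both situations the condition defining $(\chi^n)''\rightsquigarrow\chi''$ holds at $s_0$.
\end{proof}

\subsection{Construction of the cascade}
From now on in this section, $m\ge2$ and
\begin{equation}\label{psi}
\psi(s)=\big(s,\tfrac12,0,\dots,0\big).
\end{equation}
We set $n_1=n_2=1$ and $n_k=2^{k-3}$ for $k\ge3$.

\begin{proposition}\label{prop-cascade}
Let $r_1(s):=s$ and let $\chi_1$ be given by \eqref{chi1}. There are constants $c_2,\dots,c_m$ and functions $\chi_2,\dots,\chi_m$ such that $\chi_k$ is a non-degenerate solution of \eqref{scalar} for the datum
\begin{equation}\label{rk}
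r_k:=\psi_k+c_k\,\chi_{k-1}''\qquad(2\le k\le m)
\end{equation}
and $\{\chi_k>0\}$ consists of $n_k$ intervals. The sets $Z_1,\dots,Z_m$ of junctions of $\chi_1,\dots,\chi_m$ are pairwise disjoint and contained in $(1/4,3/4)$.
\end{proposition}
\begin{proof}
Put $d_k:=1-r_k$. We construct $\chi_k\geq0$ with $\chi_k''=d_k$ on $\{\chi_k>0\}$. The associated control is $1$ on this set and $r_k$ elsewhere. By induction, $\chi_k''$ is then piecewise affine and continuous outside $Z_1\cup\dots\cup Z_k$. So the continuity of $r_k$ at the points of $Z_k$ will follow from the disjointness of the sets $Z_j$.

\emph{Second input.} Let $\ell:=4^{-m-1}$ and $c_2:=1/(1-2\ell)\le 32/31$. Then
\[
d_2=\tfrac12\ \text{ on }(0,\tfrac12),\qquad d_2(s)=c_2\big(s-\tfrac12-\ell\big)\ \text{ on }(\tfrac12,2).
\]
Lemma~\ref{lem-bump} applies with $(a',a,b,b')=(\frac12-c_2\ell^2,\frac12,\frac12+\ell,\frac12+2\ell)$, the three integrals having absolute value $c_2\ell^2/2$. It gives $\chi_2$, with junctions $\alpha_2<\frac12$ and $\beta_2>\frac12+\ell$. Condition (iii) holds because $0<d_2<2$ on $[0,\frac12)$ and on $(\frac12+\ell,2]$.

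\emph{Induction hypothesis.} Let $w_2:=2\chi_2''$, $w_k:=\chi_k''$ for $k\ge3$, and $\eta_k:=4^{k-m-2}$. For an open interval $E$, denote by $3E$ the concentric open interval that is three times as long. We show that, for $2\le k\le m$, there is a family $\mathcal E_k$ of $2^{k-2}$ open intervals such that:
\begin{itemize}
\item the intervals $3E$, $E\in\mathcal E_k$, are disjoint and contained in $(1/4,3/4)$, and $3E$ meets $Z_1\cup\dots\cup Z_k$ exactly at the two end points of $E$;
\item $|w_k-1|\le\eta_k$ on the intervals of $\mathcal E_k$, and $|w_k|\le\eta_k$ a.e.\ elsewhere.
\end{itemize}
For $k=2$, take the single interval $E=(\alpha_2,\frac12)$. Its length is less than $c_2\ell^2<\ell$, so $\beta_2\notin3E$. One has $w_2=1$ on $E$ and $|w_2|\le2c_2\ell\le\eta_2$ elsewhere.

\emph{Induction step.} Let $2\le k<m$ and $\eta:=\eta_k\le1/64$. As $\psi_{k+1}=0$, we can choose $c_{k+1}$ so that $r_{k+1}=(1+2\eta)w_k$. Then
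\begin{equation}\label{dk}
-4\eta\le d_{k+1}<0\ \text{ on the intervals of }\mathcal E_k,\qquad |d_{k+1}-1|\le4\eta\ \text{ a.e.\ elsewhere}.
\end{equation}
Let $E=(a,b)\in\mathcal E_k$ and $L:=b-a$. Since $4\eta L\le(1-4\eta)L/4$, Lemma~\ref{lem-bump} applies with $a'=a-L/4$ and $b'=b+L/4$. It gives a function supported in an interval $[\alpha,\beta]\subset3E$. Let $\chi_{k+1}$ be the sum of these $2^{k-2}=n_{k+1}$ functions, whose supports are disjoint.

The junctions $\alpha,\beta$ lie in $3E\setminus\overline E$, so they are not in $Z_1\cup\dots\cup Z_k$. Condition (iii) follows from \eqref{dk}, because $\chi_{k+1}>0$ on each $\overline E$.

Let $\mathcal E_{k+1}$ consist of all the intervals $(\alpha,a)$ and $(b,\beta)$. Their triples lie in $(a-L/2,a+L/4)$ and $(b-L/4,b+L/2)$ respectively. These are disjoint subsets of $3E$, which gives the first property. The second one follows from \eqref{dk} and $\eta_{k+1}=4\eta$.
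\end{proof}

The coupling \eqref{rk} is triangular, whereas $B$ must be symmetric. It remains to reconcile the two.

\begin{theorem}\label{thm-lower}
Consider the commutative case under Assumption~\ref{hyp}, with $m\ge2$ and $\psi$ given by \eqref{psi}. There is a non-empty open set of symmetric positive definite matrices $B$ for which the unique optimal control has the following properties.
\begin{itemize}
\item[\rm(i)] The $k$-th input has exactly $n_k$ bridges, on which $u_k=1$. Elsewhere it is singular and $|u_k|<1$. There are $2^{m-2}+1$ bridges in total.
\item[\rm(ii)] There are exactly $2^{m-1}+1$ switching times. They all lie in $(1/4,3/4)$, hence before the saturation time $s=1$, and the first one is $s_e$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $C$ be the matrix whose only non-zero entries are $C_{k,k-1}=c_k$, and let $M:=(\mathrm{Id}+C)^{-1}$. It is lower triangular with unit diagonal. Denote by $\widehat B$ the matrix with entries $B_{ki}/B_{kk}$. The matrix
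\begin{equation}\label{Beps}
B_\eps:=M^\top\operatorname{diag}(\eps,\eps^2,\dots,\eps^m)\,M,\qquad\eps>0,
\end{equation}
is symmetric positive definite, and
\[
(B_\eps)_{ki}=\sum_{j\ge k}\eps^jM_{jk}M_{ji}=\eps^k\big(M_{ki}+O(\eps)\big).
\]
Thus $\widehat B_\eps\to M$ as $\eps\to0$, and the open set $\{B\;;\;\|\widehat B-M\|<\delta\}$ is non-empty for every $\delta>0$. We claim that it is suitable for $\delta$ small. It is enough to prove (i) and (ii), for $n$ large, along an arbitrary sequence $B^n$ with $\widehat B^n\to M$.

Let $u^n$ be the optimal control and $\phi^n$ the vector of switching functions, and set $\chi^n_k:=\phi^n_k/B^n_{kk}$. By \eqref{phi}, $(\chi^n)''=\widehat B^n(u^n-\psi)$. Therefore
\[
(\mathrm{Id}+C)(\chi^n)''=u^n-\psi+o(1)\quad\text{in }L^\infty .
\]
This means that $(\chi_k^n,u_k^n)$ solves \eqref{scalar} for data of the form
\[
r_1^n=r_1+o(1),\qquad r_k^n=\psi_k+c_k(\chi_{k-1}^n)''+o(1)\quad(k\ge2).
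\]
We have $r_1^n\rightsquigarrow r_1$. If $r_k^n\rightsquigarrow r_k$ with $k<m$, then Lemma~\ref{lem-stab} gives $(\chi_k^n)''\rightsquigarrow\chi_k''$, hence $r^n_{k+1}\rightsquigarrow r_{k+1}$. So Lemma~\ref{lem-stab} applies to every $k$, and (i) follows from Proposition~\ref{prop-cascade}.

The bridge of the first input ends at $s=2$, and each of the $2^{m-2}$ other bridges has two end points in $(0,2)$. For $n$ large, these $2^{m-1}+1$ interior end points are distinct and lie in $(1/4,3/4)$. Each of them is a switching time, by Lemma~\ref{lem-stab}(b). On each complementary interval $\sigma(s)$ is constant, so $u^n$ is affine by \eqref{type}. Finally, $\phi^n$ vanishes up to the first end point and not just after it. As $(\phi^n)'=B^ny$, this end point is $s_e$.
\end{proof}

\begin{remark}\label{rem-m4}
For $m=4$, the set of inputs equal to $1$ takes successively the values
\[
\emptyset,\ \{4\},\ \{3,4\},\ \{2,3,4\},\ \{2,3\},\ \{2,3,4\},\ \{1,2,3,4\},\ \{1,2,4\},\ \{1,2\},\ \{1\}.
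\]
The only input whose singular control saturates is the last one to reach its bound. All the switchings are due to this saturation: without the constraint $u_1\le1$, the control $u=\psi$ would give $\mathcal J=0$.
\end{remark}

\begin{remark}
The matrices \eqref{Beps} are ill-conditioned. In the variables $\sqrt{B_{kk}}\,y_k$ they become $\mathrm{Id}+O(\sqrt\eps)$, and the $k$-th input has an amplitude of order $\eps^{k/2}$. The example therefore describes weakly coupled inputs of very different strengths.
\end{remark}

\section{An upper bound in the commutative case}\label{sec-upper}
We now show that the number of switching times cannot be made arbitrarily large for fixed $m$, however $B$ degenerates. Since the same vector $\sigma$ can occur on several arcs, it is not enough to count these vectors. We shall instead tell the arcs apart by the signs of $3^m$ linear forms in $2m+1$ variables.

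Let $\psi$ be any affine map, and let $(\phi,u)$ solve \eqref{phi} on a compact interval $I$, with no boundary condition. Write $|a|_B^2:=a\cdot Ba$. For $\sigma\in\{-1,0,1\}^m$, set
\begin{gather*}
q_\sigma(s):=|u^\sigma(s)-\psi(s)|_B^2,\qquad h(s):=\sum_{i=1}^m\sgn(\phi_i(s))\,\phi_i'(s),\\
\lambda_\sigma(s):=h(s)-u^\sigma(s)\cdot\phi'(s)+(u^\sigma)'\cdot\phi(s).
\end{gather*}

\begin{lemma}\label{lem-lambda}
If $s$ is regular, then $\lambda_{\sigma(s)}(s)=0$. Moreover, for every $\sigma$ and all $a<b$ in $I$,
\begin{equation}\label{mono}
\lambda_\sigma(b)-\lambda_\sigma(a)\ge\frac12\int_a^b\Big(|u(s)-u^\sigma(s)|_B^2+q_{\sigma(s)}(s)-q_\sigma(s)\Big)\,ds .
\end{equation}
\end{lemma}
\begin{proof}
Let $s$ be regular and $\sigma=\sigma(s)$. If $\sigma_i=0$, then $\phi_i(s)=\phi_i'(s)=0$. If $\sigma_i\ne0$, then $u_i^\sigma$ is the constant $\sigma_i$. In both cases the index $i$ contributes $0$ to $\lambda_\sigma(s)$.

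Next, we check the Kato-type inequality
\begin{equation}\label{kato}
\int_a^bu\cdot\phi''\le h(b)-h(a).
\end{equation}
Since $\phi_i''=0$ a.e.\ on $\{\phi_i=0\}$, the integral $\int_a^bu_i\phi_i''$ is the sum of the terms $\nu\phi_i'(\beta)-\nu\phi_i'(\alpha)$ over the components $(\alpha,\beta)$ of $\{\phi_i\neq0\}\cap(a,b)$, where $\nu$ is the sign of $\phi_i$ on the component. One has $\nu\phi_i'(\beta)\le0$ if $\phi_i(\beta)=0$, and $\nu\phi_i'(\alpha)\ge0$ if $\phi_i(\alpha)=0$. The only end points at which $\phi_i$ may be non-zero are $a$ and $b$. Summing over $i$ gives \eqref{kato}.

As $u^\sigma$ is affine, the derivative of $u^\sigma\cdot\phi'-(u^\sigma)'\cdot\phi$ is $u^\sigma\cdot\phi''$. Hence
\[
\lambda_\sigma(b)-\lambda_\sigma(a)\ge\int_a^b(u-u^\sigma)\cdot B(u-\psi)\,ds .
\]
The integrand equals $\frac12\big(|u-u^\sigma|_B^2+|u-\psi|_B^2-|u^\sigma-\psi|_B^2\big)$, and \eqref{type} yields \eqref{mono}.
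\end{proof}

\begin{theorem}\label{thm-upper}
Let $B$ be symmetric positive definite and let $\psi:\R\to\R^m$ be affine. For every solution of \eqref{phi} on a compact interval, $u$ is a.e.\ equal to a piecewise affine function with at most $3^{2m^2+5m+1}$ pieces.
\end{theorem}
\begin{proof}
Let $N:=3^m$. The $q_\sigma$ are polynomials of degree at most two. Remove from $I$ the zeros of those differences $q_\sigma-q_\tau$ that do not vanish identically. At most $N(N-1)+1\le N^2$ intervals remain, and on each of them the order of the $q_\sigma$ is fixed. Say that two regular times are \emph{equivalent} if they lie in the same remaining interval and give the same vector $(\sgn\lambda_\sigma)_\sigma\in\{-1,0,1\}^N$.

We claim that $u$ is affine between two equivalent times $a<b$. Among the vectors $\sigma(s)$ with $s\in[a,b]$ regular, choose one, $\sigma=\sigma(s_0)$, for which $q_\sigma$ is smallest. By \eqref{mono}, $\lambda_\sigma$ is non-decreasing on $[a,b]$. It vanishes at $s_0$, so
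\[
\lambda_\sigma(a)\le0\le\lambda_\sigma(b).
\]
These two numbers have the same sign, hence both are zero. Then \eqref{mono} gives $u=u^\sigma$ a.e.\ on $[a,b]$, as claimed.

Let us count the equivalence classes. One has
\[
\lambda_\sigma(s)=h(s)-u^\sigma(0)\cdot\phi'(s)-(u^\sigma)'\cdot\big(s\phi'(s)-\phi(s)\big),
\]
which is a fixed linear form evaluated at the point $(h,\phi',s\phi'-\phi)\in\R^{2m+1}$. Let $F(N,D)$ be the largest number of sign vectors taken by $N$ linear forms on $\R^D$. An additional form can only split those cells that meet its kernel, and it splits each into at most three. Thus $F(N,D)\le F(N-1,D)+2F(N-1,D-1)$, with $F(0,D)=F(N,0)=1$, and by induction $F(N,D)\le(2N+1)^D$. The number of classes is therefore at most
\[
N^2(2N+1)^{2m+1}\le3^{2m+(m+1)(2m+1)}=3^{2m^2+5m+1}.
\]
The closed convex hulls of the classes cover $I$, and $u$ is a.e.\ equal to an affine function on each of them.
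\end{proof}

Combining Theorems~\ref{thm-lower} and~\ref{thm-upper}, we obtain the following.

\begin{corollary}\label{cor}
For $m\ge2$, let $S(m)$ be the supremum of the number of switching times of the optimal control, over all commutative models satisfying Assumption~\ref{hyp}. Then
\[
2^{m-1}+1\le S(m)<3^{2m^2+5m+1}.
\]
\end{corollary}

\section{Chattering at a prior-saturation point}\label{sec-chatter}
We turn to the Heisenberg case \eqref{heis}, with $B=\mathrm{Id}$ and $\psi(s)=(s,0,0)$. Problem \eqref{OCP} consists in minimizing $\frac12\int_0^2|y|^2$ subject to
\begin{equation}\label{H-state}
y_1'=u_1-s+\kappa y_2u_3,\qquad y_2'=u_2,\qquad y_3'=u_3,\qquad y(0)=0 .
\end{equation}
For $\kappa=0$ the inputs decouple. One then has $u_2=u_3=0$, and $s=1/2$ is the only switching time. For $\kappa>0$, small loops in the $(y_2,y_3)$-plane push $y_1$ and thus assist the first input once it has reached its bound. We shall see that this help is used immediately after the prior-saturation point, where the loops have to be very small.

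By \eqref{PMP}, the switching functions $\phi_1=p_1$, $\phi_2=p_2$ and $\phi_3=p_3+\kappa y_2p_1$ vanish at $s=2$ and satisfy
\begin{equation}\label{H-phi}
\phi_1'=y_1,\qquad\phi_2'=y_2-\kappa\phi_1u_3,\qquad\phi_3'=y_3+\kappa\phi_1u_2+\kappa y_1y_2 .
\end{equation}
We assume that $\kappa\le1/10$. From \eqref{H-state} we get $|y_2|\le s$ and $|y_1|\le4+2\kappa$, so that
\begin{equation}\label{apriori}
\kappa|y_1|\le1/2\quad\text{on }[0,2].
\end{equation}

\begin{lemma}\label{lem-small}
Along every optimal trajectory, $|y_2|\le\kappa|\phi_1|$ and $|y_3|\le2\kappa|\phi_1|$ on $[0,2]$.
\end{lemma}
\begin{proof}
Let $i\in\{2,3\}$, and suppose that $|\phi_i'-y_i|\le R$ a.e., where $R\ge0$ is $1$-Lipschitz. We claim that $|y_i|\le R$. Suppose that $y_i(s_0)>R(s_0)$ for some $s_0\in(0,2)$, the case $y_i(s_0)<-R(s_0)$ being symmetric. Let $(a,b)$ be the component of $\{y_i>R\}\cap(0,2)$ containing $s_0$. The function $\phi_i$ is strictly increasing on $[a,b]$.
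\begin{itemize}
\item If $\phi_i(s_0)\ge0$, then $y_i'=1$ on $(s_0,b)$, and $y_i-R$ is non-decreasing there. Hence $b=2$ and $\phi_i(2)>0$, a contradiction.
\item If $\phi_i(s_0)<0$, then $y_i'=-1$ on $(a,s_0)$, and $y_i-R$ is non-increasing there. Hence $a=0$ and $y_i(0)>0$, a contradiction.
\end{itemize}
By \eqref{H-phi} and \eqref{apriori}, the claim applies to $i=2$ with $R=\kappa|\phi_1|$. It then applies to $i=3$ with $R=2\kappa|\phi_1|$, because $|\kappa y_1y_2|\le|y_2|/2$.
\end{proof}

\begin{theorem}\label{thm-chatter}
Consider the Heisenberg case under Assumption~\ref{hyp}, with $B=\mathrm{Id}$ and $\psi(s)=(s,0,0)$. There is $\kappa_0>0$ such that, for $0<\kappa<\kappa_0$, every optimal trajectory has the following properties.
\begin{itemize}
\item[\rm(i)] It follows $\Delta_{SA}$ up to a prior-saturation point, with $s_e\in(1/4,3/4)$, and $u_1=1$ on $(s_e,2)$.
\item[\rm(ii)] For $0<\delta\le1$, every open subinterval of $(s_e,s_e+\delta)$ of length greater than $2\kappa\delta^2$ contains a switching time.
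\end{itemize}
In particular, $(s_e+\delta/2,s_e+\delta)$ contains at least $\frac1{4\kappa\delta}-1$ switching times, and the switching times accumulate at $s_e$.
\end{theorem}
\begin{proof}
\emph{Step 1: the singular arc.} The pair $(\phi_1,u_1)$ solves \eqref{scalar} for the datum $r=s-\kappa y_2u_3$, and $|r-s|\le2\kappa$. Apply Lemma~\ref{lem-stab} with $\chi=\chi_1$ along an arbitrary sequence of optimal trajectories with $\kappa\to0$. We obtain $\kappa_0\in(0,1/10]$ such that, for $\kappa<\kappa_0$, every optimal trajectory satisfies
\[
\phi_1=0\ \text{ on }[0,s_1],\qquad\phi_1>0\ \text{ on }(s_1,2)
\]
for some $s_1\in(1/4,3/4)$. By Lemma~\ref{lem-small} and $y_1=\phi_1'$, the state $y$ vanishes on $[0,s_1]$ and on no larger initial interval. So $s_e=s_1$, which proves (i). On $(s_e,2)$ we have $\phi_1''\le1-s+2\kappa\le1$, and Lemma~\ref{lem-small} gives
\begin{equation}\label{quad}
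\max\big(|y_2(s)|,|y_3(s)|\big)\le\kappa(s-s_e)^2 .
\end{equation}

Now let $J\subset(s_e,s_e+\delta)$ be an open interval without switching time. We may assume that $u$ is continuous on $J$.

\emph{Step 2: one has $\max(|u_2|,|u_3|)=1$ on $J$.} Otherwise there are $\gamma>0$ and a subinterval of $J$ on which $|u_2|,|u_3|\le1-\gamma$. Let $\theta\not\equiv0$ be smooth and supported in this subinterval, with $|\theta|\le\gamma/2$, and put
\[
\xi_2(s):=\frac{\theta(s)\cos ns}{n},\qquad\xi_3(s):=\frac{\theta(s)\sin ns}{n}.
\]
For $n$ large, the control $u^n:=(u_1,u_2+\xi_2',u_3+\xi_3')$ is admissible. Its trajectory is $y+\xi$, where, by \eqref{H-state} and an integration by parts,
\[
\xi_1(s)=\kappa y_2(s)\xi_3(s)+\kappa\int_0^s\big(\xi_2u_3-\xi_3u_2+\xi_2\xi_3'\big).
\]
The sequence $n\xi$ is uniformly bounded. By the Riemann--Lebesgue Lemma, it converges weakly in $L^2$ to $s\mapsto\big(\frac\kappa2\int_0^s\theta^2,\,0,\,0\big)$. Using $y_1=\phi_1'$ and $\phi_1(2)=0$, we find
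\[
\lim_{n\to\infty} n\big(\mathcal J(u^n)-\mathcal J(u)\big)=\frac\kappa2\int_0^2y_1(s)\Big(\int_0^s\theta^2\Big)ds=-\frac\kappa2\int_0^2\phi_1\theta^2<0 .
\]
This contradicts the optimality of $u$.

\emph{Step 3: the length of $J$.} Consider a component of the open set $J\cap\{|u_2|<1\}$. On it $\phi_2=0$, and by Step~2 the input $u_3$ is a constant $\pm1$. From \eqref{H-phi} we get $y_2=\kappa\phi_1u_3$. Hence $u_2=\kappa y_1u_3$, and $|u_2|\le1/2$ by \eqref{apriori}. Since $u_2$ is continuous, the set $J\cap\{|u_2|<1\}$ is therefore empty or equal to $J$. In both cases one of $u_2,u_3$ is a constant $\pm1$ on $J$. The corresponding coordinate varies by the length of $J$, which is at most $2\kappa\delta^2$ by \eqref{quad}. This proves (ii).

Finally, if $(s_e+\delta/2,s_e+\delta)$ contains a finite number $k$ of switching times, then $(k+1)\,2\kappa\delta^2\ge\delta/2$.
\end{proof}

\begin{remark}
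In Fuller's problem the switching times accumulate geometrically \cite{ZB}, so that a window at distance between $\delta/2$ and $\delta$ from the junction contains a bounded number of them. Here this number grows at least like $1/\delta$.
\end{remark}

\begin{remark}
The first input still has a bridge, but no arc with continuous control leaves $x_e$ along the optimal trajectory. The shooting function and the switching curve of \cite[Section~4]{BC} are defined through the Hamiltonian flow of such an arc, so they have no direct counterpart in this example.
\end{remark}

\section{Conclusion}
The planar description of prior-saturation by one bridge and a small shooting system does not carry over to several inputs, even with one transversal saturation point and the strict Legendre--Clebsch condition. In the commuting quadratic models the number of switchings is bounded in terms of $m$ alone but can be exponential, and with three non-commuting inputs it can be infinite.

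The two bounds of Corollary~\ref{cor} do not match, and we do not know whether $S(m)=2^{O(m)}$. The upper bound is proved only for the quadratic models, and it would be interesting to obtain a local version for analytic systems with commuting controlled fields. We also leave open whether two inputs are enough to produce chattering at a prior-saturation point.

\end{document}
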